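# An Inverse Theorem for Certifying Bounds on Constrained PCA Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandeira, Kunisky, and Wein gave evidence that, for $W$ drawn from the Gaussian orthogonal ensemble (GOE), no efficient algorithm certifies a better bound than $\lambda_{\max}(W)$ on $x^\top Wx$ over the normalized hypercube. A certificate must be valid on every matrix, and we ask what its failure on typical GOE matrices implies about the others.

For convex relaxations we give an exact answer. A relaxation fails on the GOE if and only if, on *every* matrix of bounded norm, its value is at least $\min_{\Lambda\in\mathcal L}\lambda_{\max}(W-\Lambda)-\varepsilon$ for a fixed list $\mathcal L$ of $\exp(o(n^2))$ traceless matrices. As a consequence, we determine the exponential rate of the probability that sum-of-squares of degree $n^{c}$ certifies a bound below $2$ for the Sherrington–Kirkpatrick model. It is the rate of the spectral certificate, at speed $n^2$.

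For general algorithms, we show that beating the spectral certificate on any Wigner ensemble with bounded entries implies beating it on the GOE. The reduction efficiently builds an exactly distributed Wigner matrix whose quadratic form is nearly maximal on a given random subspace.

## 1 Introduction

Lower bounds for random optimization problems are usually proved for one input distribution at a time, and describe only its typical instances. For many tasks this is unavoidable, since an algorithm may behave arbitrarily on inputs that rarely occur. Certification is different. A bound proved for one instance is a true inequality about the constraint set, and can be reused to prove bounds for other instances.

In this paper, we study this phenomenon for *constrained principal component analysis (PCA)*, the problem of maximizing $x^\top Wx$ over a set $\mathcal S$ of unit vectors. The main example is the Sherrington–Kirkpatrick (SK) problem, where $\mathcal S=\{\pm1/\sqrt n\}^n$ and $W\sim\mathsf{GOE}(n)$. Its optimum is about $1.5264$ [Tal06], while the spectral certificate gives $\lambda_{\max}(W)\approx2$. Bandeira, Kunisky, and Wein [BKW20] showed that certifying $2-\varepsilon$ is hard, provided detection in a negatively spiked Wishart model is hard. Their argument rests on the fact that the top eigenspace of a GOE matrix is uniformly random. We ask:

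> *If a method of certification cannot beat the spectral bound on typical GOE matrices, what can it do on all other matrices?*

**Example 1.1.** The basic semidefinite relaxation of the SK problem has value $2-o(1)$ on the GOE [MS16], yet it improves on $\lambda_{\max}$ for many other matrices. By duality, its value is the eigenvalue bound of [DP93],
$$\min\{\lambda_{\max}(W-\Lambda):\ \Lambda\text{ diagonal},\ \operatorname{Tr}\Lambda=0\}.$$
This explains its failure. The shifts $\Lambda$ have about $n$ degrees of freedom, which is too few to move the spectral edge of a matrix with order $n^2$ independent entries. Such counting does not seem to apply to stronger relaxations, since degree 4 sum-of-squares already has order $n^4$ dual variables.

**Our contributions.** Our main result is that this explanation nevertheless accounts for every failure of a convex relaxation. See Theorems 3.1 and 3.2 for the formal statements.

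**Theorem 1.2 (Informal).** *A convex relaxation has value $2-o(1)$ on the GOE if and only if there is a list $\mathcal L$ of $\exp(o(n^2))$ traceless matrices such that its value on every $W$ of bounded norm is at least $\min_{\Lambda\in\mathcal L}\lambda_{\max}(W-\Lambda)-o(1)$.*

The theorem is unconditional, and assumes nothing about the constraint set or the description of the relaxation. It turns an average-case lower bound into a statement about all instances, from which other lower bounds follow by union bounds.

For example, [BKW20] expected hardness to persist when the certificate need only succeed with constant probability. For a relaxation, Gaussian concentration bounds the success probability by $e^{-\Omega(n)}$. We show that, for relaxations with the symmetries of the hypercube, it is $e^{-\Theta(n^2)}$ with *the same leading constant* as for the spectral certificate.

Our second result covers all algorithms, for a smaller class of instances.

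**Theorem 1.3 (Informal).** *If a polynomial-time algorithm certifies $2-\varepsilon$ on a Wigner ensemble with bounded entries, then another certifies $2-\varepsilon'$ on the GOE, for the same constraint set.*

Thus the Wishart hypothesis of [BKW20] alone implies that the spectral certificate is optimal for the SK model with $\pm1$ couplings, and for Max-Cut in $G(n,1/2)$.

**Related work.** Sum-of-squares lower bounds for the Gaussian SK problem were proved at degree 4 in [KB21, MRX20] and at degree $n^{\Omega(1)}$ in [GJJPR20]. We use the last result as a black box. The lifting theorem of [MRX20] applies to other instances, but is specific to degree 4. For the basic semidefinite relaxation, estimates pass between entry distributions by Lindeberg replacement [MS16, BN26]. Evidence of hardness for sparse random graphs was given in [BBKMW21] through a different planted model.

Reductions that change the entry distribution typically act entry by entry and lose at least a constant factor in signal strength (see, e.g., [BBH19]). Theorem 1.3 cannot afford such a loss. Theorem 1.2 is similar in spirit to the hypergraph container theorems [BMS15, ST15] and to the covering theorem of [PP24], though the proofs are unrelated.

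**Overview of techniques.** As in [BKW20, MRX20], a relaxation that fails on the GOE contains a point almost supported on a random subspace. We recast this as saying that a thin Gaussian matrix is close to a certain convex set. We then interpolate the covariance of its columns from the identity to an arbitrary matrix $X$. The squared distance to the convex set changes at a rate given by pairing $X$ with a Hessian, and this Hessian is a function of a thin matrix, which has only $o(n^2)$ entries. Hence $\exp(o(n^2))$ linear tests detect every $X$ that is far from the relaxation. The minimax theorem turns the tests into shifts.

For Theorem 1.3, we run a block version of the tridiagonalization of the GOE [Tro84] backwards. Each step must overwrite the action of a matrix on a given subspace. For non-Gaussian entries, we do this with a Markov chain that preserves their joint law exactly and changes few of them.

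## 2 Background

### 2.1 Probability Theory

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms, and $P_V$ for the projector onto a subspace $V$. Eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_n$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. The constants $c,C>0$ may change from line to line.

**Definition 2.1.** Under $\mathsf{GOE}(n)$, a symmetric matrix has independent entries $\mathcal N(0,1/n)$ above the diagonal and $\mathcal N(0,2/n)$ on it. A law $\nu$ is *$b$-bounded* if it has mean $0$, variance $1$, and support in $[-b,b]$. Under $\mathsf{Wig}(n,\nu)$, a symmetric matrix $W$ has zero diagonal, and the $\sqrt n\,W_{ij}$ for $i<j$ are i.i.d. with law $\nu$.

**Proposition 2.2** ([AGZ10, BvH16]). *For $\mathsf{GOE}(n)$, and for $\mathsf{Wig}(n,\nu)$ with $b^2\log n=o(n)$, the empirical spectrum converges to the semicircle law on $[-2,2]$ and the norm converges to $2$, in probability.*

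**Proposition 2.3.**

1. *(Talagrand; see [Led01].) A convex $1$-Lipschitz function $f$ of independent variables in $[-b,b]$ satisfies $\mathbb P[|f-\mathbb Ef|>t]\le Ce^{-ct^2/b^2}$.*
2. *([Lat05].) A symmetric matrix $A$ with independent centered entries on and above the diagonal satisfies*
$$\mathbb E\|A\|\le C\max_i\Big(\sum_j\mathbb EA_{ij}^2\Big)^{1/2}+C\Big(\sum_{i,j}\mathbb EA_{ij}^4\Big)^{1/4}.$$
3. *(Data processing.) For probability measures $\mu,\mu'$ and any event $E$, $\ \mu(E)\log\frac1{\mu'(E)}\le\mathrm{KL}(\mu\|\mu')+\log2$.*

We also use the following standard case of the Dvoretzky–Milman theorem.

**Proposition 2.4.** *Let $A$ be a symmetric $k\times k$ matrix and $O$ a uniformly random $k\times d$ matrix with orthonormal columns. Then $\|O^\top AO-\frac{\operatorname{Tr}A}{k}I\|\le C\|A\|\sqrt{d/k}$, both in expectation and with probability at least $1-2e^{-d}$.*

*Proof.* For a fixed unit vector $u$, the vector $Ou$ is uniform on the sphere. Thus $u^\top O^\top AOu$ deviates from $\operatorname{Tr}A/k$ by more than $t\|A\|$ with probability at most $2e^{-ckt^2}$. Take a union bound over a $\frac14$-net of size $9^d$. ∎

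### 2.2 Constrained PCA

A *constraint set* is a sequence $\mathcal S=(\mathcal S_n)$ of sets of unit vectors in $\mathbb R^n$. As in [BKW20], algorithms use exact real arithmetic and eigendecompositions. They may sample from Gaussian laws and from $\nu$.

**Definition 2.5.** An algorithm $f$ *certifies* $B$ for $\mathcal S$ on a random matrix ensemble if

1. $\sup_{x\in\mathcal S_n}x^\top Wx\le f(W)$ almost surely, for every $W$ in the support of the ensemble, and
2. $f(W)\le B+o(1)$ with high probability when $W$ is drawn from the ensemble.

The next hypothesis is supported by the low-degree calculation of [BKW20]. Among our results, only Corollary 3.10 depends on it.

**Conjecture 2.6.** *Fix $\gamma>1$ and $\beta\in(-1,0)$, and let $x$ be uniform in $\{\pm1/\sqrt n\}^n$. No polynomial-time algorithm distinguishes $\lceil n/\gamma\rceil$ samples of $\mathcal N(0,I+\beta xx^\top)$ from as many samples of $\mathcal N(0,I)$ with error probability $o(1)$.*

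**Theorem 2.7** ([BKW20, Theorem 3.8]). *Assume Conjecture 2.6, and suppose $\mathcal S_n$ contains a $1-o(1)$ fraction of $\{\pm1/\sqrt n\}^n$. Then, for any $\varepsilon>0$, no polynomial-time algorithm certifies $2-\varepsilon$ for $\mathcal S$ on the GOE.*

### 2.3 Convex Relaxations

**Definition 2.8.** Let $\mathcal D=\{X\succeq0:\operatorname{Tr}X=1\}$. A *relaxation* is a nonempty compact convex set $\mathcal R\subseteq\mathcal D$, and its *value* is
$$F_{\mathcal R}(W)=\max_{X\in\mathcal R}\langle W,X\rangle\le\lambda_{\max}(W).$$
A sequence $(\mathcal R_n)$ *fails on the GOE* if $\mathbb EF_{\mathcal R_n}(G)\to2$ for $G\sim\mathsf{GOE}(n)$. For a uniformly random $d$-dimensional subspace $V$, we set
$$\rho_d(\mathcal R)=1-\mathbb EF_{\mathcal R}(P_V).$$

The value is a valid certificate when $xx^\top\in\mathcal R$ for all $x\in\mathcal S_n$. Our asymptotic results on relaxations hold equally along any subsequence of dimensions.

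Let $\mathsf{SOS}_D$ be the set of second moment matrices of degree $D$ pseudoexpectations over $\{\pm1/\sqrt n\}^n$.

**Theorem 2.9** ([GJJPR20, Theorem 1.5]). *There is $c_0>0$ such that, for every $a>0$, if $D\le n^{c_0a}$ and $d\ge n^{2/3+a}$, then $F_{\mathsf{SOS}_D}(P_V)=1$ with high probability. In particular, $\rho_d(\mathsf{SOS}_D)\to0$.*

## 3 Main Results

### 3.1 Convex Relaxations

A *list* is a finite set $\mathcal L$ of traceless symmetric matrices. Its *norm* is $\max_{\Lambda\in\mathcal L}\|\Lambda\|$, and we write
$$\lambda_{\mathcal L}(W)=\min_{\Lambda\in\mathcal L}\lambda_{\max}(W-\Lambda).$$

**Theorem 3.1.** *For a sequence of relaxations $(\mathcal R_n)$, the following are equivalent.*

1. *$(\mathcal R_n)$ fails on the GOE.*
2. *$\rho_d(\mathcal R_n)\to0$ for some $d=o(n)$.*
3. *For all $\varepsilon>0$ and $K\ge1$, there are lists $\mathcal L_n$ of norm $O(1)$ with $\log|\mathcal L_n|=o(n^2)$ such that, for large $n$,*
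$$F_{\mathcal R_n}(W)\ge\lambda_{\mathcal L_n}(W)-\varepsilon\qquad\text{for all symmetric }W\text{ with }\|W\|\le K.$$

The quantity $\lambda_{\mathcal L}(W)$ limits what the relaxation can certify. It need not itself be a valid certificate. Theorem 3.1 follows from a non-asymptotic statement.

**Theorem 3.2.** *Let $\mathcal R$ be a relaxation and $\varepsilon\in(0,1)$.*

1. *There are $c_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$, with the following property. If $1\le d\le c_\varepsilon n$ and $\rho_d(\mathcal R)\le c_\varepsilon$, then some list of norm at most $96/\varepsilon$ satisfies*
$$\log|\mathcal L|\le C_\varepsilon\,dn\log(en/d)\qquad\text{and}\qquad F_{\mathcal R}(W)\ge\lambda_{\mathcal L}(W)-\varepsilon\ \text{ whenever }\|W\|\le1.$$
2. *Conversely, if the last inequality holds for a list of norm at most $K$, then $\rho_d(\mathcal R)\le\varepsilon+CK\sqrt{\log|\mathcal L|/(dn)}$ for every $d$.*

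We prove both theorems in Section 4. The next two corollaries follow from union bounds over the list, given in Appendix A.

**Corollary 3.3 (Rare instances).** *Suppose $(\mathcal R_n)$ fails on the GOE. Fix $B<2$ and $K\ge1$, and let $G\sim\mathsf{GOE}(n)$. Then*
$$\mathbb P[F_{\mathcal R_n}(G)\le B,\ \|G\|\le K]\le e^{o(n^2)}\,\mathbb P[\lambda_{\max}(G)\le B].$$
*If $\mathcal R_n$ is also invariant under conjugation by signed permutation matrices, then*
$$\log\mathbb P[F_{\mathcal R_n}(G)\le B]=\log\mathbb P[\lambda_{\max}(G)\le B]+o(n^2).\tag{1}$$

The right side of (1) is $-(\Phi(B)+o(1))n^2$, where $\Phi(B)>0$ is the lower tail rate of the largest eigenvalue [BDG01, DM06]. Note that for $B>1.53$, the bound being sought for the SK problem is true with high probability.

**Corollary 3.4 (Independent entries).** *Suppose $\rho_d(\mathcal R_n)\to0$. Let $W\sim\mathsf{Wig}(n,\nu)$, where $\nu$ may depend on $n$ and is $b$-bounded with $b^2d\log(en/d)=o(n)$. Then, for every $\varepsilon>0$,*
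$$\mathbb P[F_{\mathcal R_n}(W)\le2-\varepsilon,\ \|W\|\le3]\le e^{-\Omega(n^2/b^2)}.$$
*In particular, $F_{\mathcal R_n}(W)\to2$ in probability.*

**Corollary 3.5 (Sum-of-squares).** *Fix $a\in(0,1/6)$ and let $2\le D\le n^{c_0a}$. Then $\mathsf{SOS}_D$ admits lists as in Theorem 3.1 with $\log|\mathcal L_n|=O(n^{5/3+a}\log n)$, and it satisfies (1). Its value on $\mathsf{Wig}(n,\nu)$ tends to $2$ in probability whenever $\nu$ is $n^{1/6-a}$-bounded.*

*Proof.* Apply the preceding results and Theorem 2.9 with $d=\lceil n^{2/3+a}\rceil$. ∎

**Remark 3.6.** The size bound in Theorem 3.2 is optimal up to the logarithm. For even $d$, the relaxation $\{X\in\mathcal D:X\preceq I/d\}$ has $\rho_d=0$ and $\rho_{d/2}=\frac12$. By Part 2, any list of bounded norm achieving $\varepsilon=\frac14$ has $\log|\mathcal L|=\Omega(dn)$.

**Remark 3.7.** Any deterministic certifier $f$, valid on all matrices, defines a relaxation $\mathcal R=\{X\in\mathcal D:\langle W,X\rangle\le f(W)\text{ for all }W\}$ with $F_{\mathcal R}\le f$. By the minimax and Carathéodory theorems,
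$$F_{\mathcal R}(G)=\inf\Big\{\sum_{i=1}^{n^2+1}t_if(W_i)+\lambda_{\max}\Big(G-\sum_it_iW_i\Big):t_i\ge0,\ W_i\text{ symmetric}\Big\}.$$
So either $f$ itself obeys Statement 3 of Theorem 3.1, or, for some $\varepsilon>0$ and infinitely many $n$, the bound $2-\varepsilon$ on a typical GOE matrix has a witness $(t_i,W_i)_i$ that can be checked with $n^2+1$ calls to $f$.

### 3.2 General Algorithms

In this subsection, $\nu$ is a fixed $b$-bounded law.

**Theorem 3.8.** *For every $\varepsilon\in(0,1)$, there are $\delta\in(0,1)$ and a randomized algorithm, running in expected polynomial time, with the following properties. Given a subspace $V\subset\mathbb R^n$ of dimension $\lceil\delta n\rceil$, it outputs a matrix $W$ in the support of $\mathsf{Wig}(n,\nu)$. If $V$ is uniformly random, then $W\sim\mathsf{Wig}(n,\nu)$ exactly, and with high probability*
$$v^\top Wv\ge(2-\varepsilon)\|v\|^2\qquad\text{for all }v\in V.$$

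**Theorem 3.9.** *Let $\mathcal S$ be any constraint set and $\varepsilon\in(0,1)$. If a polynomial-time algorithm certifies $2-\varepsilon$ for $\mathcal S$ on $\mathsf{Wig}(n,\nu)$, then for some $\varepsilon'>0$ a randomized polynomial-time algorithm certifies $2-\varepsilon'$ for $\mathcal S$ on the GOE.*

We give the proofs in Section 5.

**Corollary 3.10.** *Assume Conjecture 2.6, and fix $\varepsilon>0$ and $p\in(0,1)$. No polynomial-time algorithm certifies $2-\varepsilon$ for the hypercube on $\mathsf{Wig}(n,\nu)$. No polynomial-time algorithm certifies, with high probability for $G(n,p)$, that*
$$\mathrm{MaxCut}\le\tfrac12|E|+(\tfrac12-\varepsilon)\sqrt{p(1-p)}\,n^{3/2}.$$

*Proof.* The first claim combines Theorems 3.9 and 2.7. For the second, write the adjacency matrix as $p(\mathbf 1\mathbf 1^\top-I)-\sqrt{np(1-p)}\,W$, where $W$ is a Wigner matrix. The cut given by $\sigma=\sqrt n\,x\in\{\pm1\}^n$ has size
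$$\tfrac12|E|-\tfrac p4\big(\langle\sigma,\mathbf 1\rangle^2-n\big)+\tfrac14\sqrt{p(1-p)}\,n^{3/2}\,x^\top Wx.$$
Apply the same two theorems to the set of $x$ with $|\langle\sigma,\mathbf 1\rangle|\le n^{2/3}$, on which the middle term is $o(n^{3/2})$. ∎

## 4 Proof of the Inverse Theorem

Fix a relaxation $\mathcal R$ and integers $1\le d\le k\le n$. Define
$$\mathcal T=\{Y\in\mathbb R^{n\times k}:YY^\top\preceq X\text{ for some }X\in\mathcal R\},\qquad\varphi(Y)=\min_{Y'\in\mathcal T}\|Y-Y'\|_F^2.$$
The set $\mathcal T$ is compact. It is convex because $Y\mapsto YY^\top$ is convex in the semidefinite order. Let $Y_0\in\mathbb R^{n\times k}$ have i.i.d. $\mathcal N(0,\frac1{nk})$ entries, and put $\eta=\mathbb E\varphi(Y_0)$.

### 4.1 From Subspaces to Gaussian Matrices

**Lemma 4.1.** $\eta\le C\big(\sqrt{\rho_d(\mathcal R)}+\sqrt{d/k}+k/n\big)$.

*Proof.* Let $U$ be the column span of $Y_0$, and let $V$ be a uniformly random $d$-dimensional subspace of $U$. Then $V$ is uniform in $\mathbb R^n$. Choose $X_V\in\mathcal R$ measurably to maximize $\langle P_V,X_V\rangle$. Set $s_V=1-\langle P_V,X_V\rangle$ and $X_U=\mathbb E[X_V\mid U]\in\mathcal R$.

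By Cauchy–Schwarz,
$$\|(I-P_V)X_V\|_1\le\|(I-P_V)X_V^{1/2}\|_F\,\|X_V^{1/2}\|_F=\sqrt{s_V},$$
so $\|X_V-P_VX_VP_V\|_1\le2\sqrt{s_V}$. Fix $U$ and a symmetric $W$ with $\|W\|\le1$, and let $w=\langle W,P_U/k\rangle$. Then
$$\langle W,X_V\rangle-w=\langle W-wI,X_V\rangle\le\|P_V(W-wI)P_V\|+4\sqrt{s_V}.$$
Average over $V$, applying Proposition 2.4 to the compression of $W$ to $U$. Then take the supremum over $W$, and finally average over $U$. This gives
$$\mathbb E\|X_U-P_U/k\|_1\le C\sqrt{d/k}+4\sqrt{\rho_d(\mathcal R)}.\tag{2}$$

Write $Y_0=Q(Y_0^\top Y_0)^{1/2}$, where $Q$ has orthonormal columns. Then $X_U^{1/2}Q\in\mathcal T$ and $(P_U/k)^{1/2}Q=Q/\sqrt k$. The Powers–Størmer inequality [PS70] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ for $A,B\succeq0$. Hence
$$\|X_U^{1/2}Q-Q/\sqrt k\|_F^2\le\|X_U-P_U/k\|_1.$$
Since $|s-1|\le|s^2-1|$ for $s\ge0$, we also have
$$\mathbb E\|Y_0-Q/\sqrt k\|_F^2\le\tfrac1k\,\mathbb E\|kY_0^\top Y_0-I\|_F^2=\tfrac{k+1}n.$$
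The triangle inequality and (2) complete the proof. ∎

### 4.2 A Small Family of Linear Tests

For $X\in\mathcal D$, let $r(X)=\min_{X'\in\mathcal R}\|X-X'\|_1$. The following is the main step of the argument.

**Lemma 4.2.** *For $\sigma\in(0,\frac12)$, there is a set $\mathcal H$ of matrices $0\preceq H\preceq I$ with $\log|\mathcal H|\le C_\sigma kn$ such that*
$$\max_{H\in\mathcal H}\langle H,X-I/n\rangle\ge\frac{r(X)^2}{32}-2\eta-4\sigma\qquad\text{for all }X\in\mathcal D.$$

*Proof.* The function $\varphi$ is convex, and its gradient $2(Y-\operatorname{proj}_{\mathcal T}Y)$ is $2$-Lipschitz. Its Hessian therefore exists almost everywhere and lies between $0$ and $2I$. Let $\nabla_a^2\varphi$ be the $n\times n$ diagonal block belonging to column $a$, and define
$$H(Y)=\frac1{2k}\sum_{a=1}^k\nabla_a^2\varphi(Y),$$
with $H(Y)=0$ on the exceptional null set. Then $0\preceq H(Y)\preceq I$.

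Fix $X\in\mathcal D$ and put $X_t=(1-t)I/n+tX$. Let $Y_t$ have independent $\mathcal N(0,X_t/k)$ columns, and call its law $\mu_t$. For $t<1$, differentiating the Gaussian density and integrating by parts twice gives
$$\frac{d}{dt}\mathbb E\varphi(Y_t)=\mathbb E\langle H(Y_t),X-I/n\rangle.\tag{3}$$

We first bound $\psi=\mathbb E\varphi(Y_{1-\sigma})$ from below. Let $Y=Y_{1-\sigma}$, let $Y'$ be its projection onto $\mathcal T$, and put $Z=\mathbb EY'Y'^\top$. We have $\mathbb E\|Y\|_F^2=1$, $\|Y'\|_F\le1$, and
$$\|YY^\top-Y'Y'^\top\|_1\le\|Y-Y'\|_F\,(\|Y\|_F+\|Y'\|_F).$$
Thus $\|X_{1-\sigma}-Z\|_1\le2\sqrt\psi$. By convexity, $Z\preceq X'$ for some $X'\in\mathcal R$, and then $\|X'-Z\|_1=1-\operatorname{Tr}Z\le2\sqrt\psi$. It follows that $r(X)\le2\sigma+4\sqrt\psi$, so $\psi\ge r(X)^2/32-\sigma$.

By (3), some $t\in[0,1-\sigma]$ therefore satisfies
$$\mathbb E\langle H(Y_t),X-I/n\rangle\ge\frac{\psi-\eta}{1-\sigma}\ge\frac{r(X)^2}{32}-\sigma-2\eta.$$
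The integrand lies in $[-1,1]$, so it is at least its mean minus $\sigma$ with probability at least $\sigma/3$. Hence $\mu_t(E_X)\ge\sigma/3$, where
$$E_X=\big\{Y:\langle H(Y),X-I/n\rangle\ge r(X)^2/32-2\sigma-2\eta\big\}.$$

Next we pass to $\mu_0$, which does not depend on $X$. Since $\operatorname{Tr}(nX_t)=n$ and $nX_t\succeq\sigma I$,
$$\mathrm{KL}(\mu_t\|\mu_0)=-\frac k2\log\det(nX_t)\le\frac{kn}2\log\frac1\sigma.$$
Proposition 2.3(3) gives $\mu_0(E_X)\ge q:=e^{-C_\sigma kn}$ for every $X\in\mathcal D$.

Take a $\sigma$-net of $\mathcal D$ in trace norm, of size at most $(3/\sigma)^{n^2}$, and draw $\lceil2q^{-1}n^2\log(3/\sigma)\rceil$ independent samples from $\mu_0$. With positive probability, the samples meet $E_X$ for every $X$ in the net. Let $\mathcal H$ be the set of values of $H$ on such samples. Moving from $X$ to a nearest net point changes $\langle H,X\rangle$ by at most $\sigma$. It changes $r(X)^2/32$ by at most $\sigma/8$, because $r\le2$ is $1$-Lipschitz. The claim follows. ∎

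### 4.3 From Tests to Shifts

*Proof of Theorem 3.2 (Part 1).* Put $\kappa=32/\varepsilon$ and $\sigma=\varepsilon^2/768$. Let $k$ be $d$ times a large integer depending only on $\varepsilon$, and then take $c_\varepsilon$ small. By Lemma 4.1, we can ensure that $\eta\le\sigma$ and $2\kappa k/n\le\varepsilon/4$.

For $H\in\mathcal H$, let $\Lambda_H=\kappa(H-\frac{\operatorname{Tr}H}nI)$. This matrix is traceless and has norm at most $\kappa$, and $\langle\Lambda_H,X\rangle=\kappa\langle H,X-I/n\rangle$ for $X\in\mathcal D$. By Lemma 4.2,
$$r(X)\le\frac\varepsilon4+\frac{r(X)^2}\varepsilon\le\frac\varepsilon2+\max_{H\in\mathcal H}\langle\Lambda_H,X\rangle.$$
Fix $W$ with $\|W\|\le1$. For every $X\in\mathcal D$,
$$F_{\mathcal R}(W)\ge\langle W,X\rangle-r(X)\ge\min_{H\in\mathcal H}\langle W-\Lambda_H,X\rangle-\varepsilon/2.$$
Maximizing over $X$ and applying the minimax theorem, we find $\Lambda$ in the convex hull of the $\Lambda_H$ with
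$$\lambda_{\max}(W-\Lambda)\le F_{\mathcal R}(W)+\varepsilon/2.\tag{4}$$

We discretize the convex hull by Maurey's sampling argument. Let $\widehat\Lambda$ be the average of $m$ i.i.d. elements of $\{\Lambda_H\}$, each with mean $\Lambda$. The Ahlswede–Winter bound [AW02] for centered summands of norm at most $2\kappa$ gives
$$\mathbb E\operatorname{Tr}e^{u(\Lambda-\widehat\Lambda)}\le n\,e^{2u^2\kappa^2/m}\qquad\text{for all }u>0.$$
Optimizing $u$, the expected number of eigenvalues of $\Lambda-\widehat\Lambda$ above $\varepsilon/8$ is at most $n\exp(-m\varepsilon^2/(512\kappa^2))$. This is at most $k$ for $m=\lceil512\kappa^2\varepsilon^{-2}\log(en/k)\rceil$. Hence some realization satisfies
$$\Lambda\preceq\widehat\Lambda+M+\tfrac\varepsilon8I,\qquad0\preceq M\preceq2\kappa I,\qquad\operatorname{rank}M\le k.$$
Writing $M=AA^\top$ with $A\in\mathbb R^{n\times k}$ shows that the set of such $M$ has an $\varepsilon/8$-net $\mathcal M$ in operator norm with $\log|\mathcal M|\le C_\varepsilon kn$.

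Let $\mathcal L$ consist of all matrices $\widehat\Lambda+M'-\frac{\operatorname{Tr}M'}nI$, where $\widehat\Lambda$ is an average of $m$ of the $\Lambda_H$ and $M'\in\mathcal M$. This list does not depend on $W$. Its norm is at most $3\kappa$, and
$$\log|\mathcal L|\le m\log|\mathcal H|+\log|\mathcal M|\le C_\varepsilon\,dn\log(en/d).$$
Since $\operatorname{Tr}M'/n\le\varepsilon/4$, some $\Lambda'\in\mathcal L$ has $\Lambda\preceq\Lambda'+\frac\varepsilon2I$. With (4), this gives $\lambda_{\max}(W-\Lambda')\le F_{\mathcal R}(W)+\varepsilon$. ∎

*Proof of Theorem 3.2 (Part 2).* For a fixed rank $d$ projector $P$, the function $O\mapsto\langle\Lambda,OPO^\top\rangle/d$ on $SO(n)$ has mean zero and is $2K/\sqrt d$-Lipschitz. By concentration on $SO(n)$ [AGZ10],
$$\langle\Lambda,P_V/d\rangle\ \text{ is subgaussian with variance proxy }CK^2/(dn).\tag{5}$$
Testing $P_V-\Lambda$ against $P_V/d\in\mathcal D$ gives $F_{\mathcal R}(P_V)\ge1-\varepsilon-\max_{\Lambda}\langle\Lambda,P_V/d\rangle$. Taking expectations proves the claim. ∎

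*Proof of Theorem 3.1.* Write $F=F_{\mathcal R_n}$. Fix $\delta\in(0,1)$, and let $V$ be the span of the top $d=\lceil\delta n\rceil$ eigenvectors of $G\sim\mathsf{GOE}(n)$. This subspace is uniformly random, and
$$G\preceq\lambda_1I-(\lambda_1-\lambda_{d+1})(I-P_V).\tag{6}$$

Assume Statement 1. By (6), $(\lambda_1-\lambda_{d+1})(1-F(P_V))\le\lambda_1-F(G)$. The right side is nonnegative with mean $o(1)$, while $\lambda_1-\lambda_{d+1}$ converges in probability to a positive constant. So $\rho_{\lceil\delta n\rceil}(\mathcal R_n)\to0$. Letting $\delta\to0$ slowly gives Statement 2.

Statement 2 implies Statement 3: apply Theorem 3.2 with accuracy $\varepsilon/K$, and multiply the list by $K$.

Finally, assume Statement 3. When $\|G\|\le3$, we have $F(G)\ge\lambda_d(G)-\max_\Lambda\langle\Lambda,P_V/d\rangle-\varepsilon$. By (5), the maximum is at most $\varepsilon$ with high probability. Since $\delta$ and $\varepsilon$ are arbitrary, $F(G)\to2$ in probability. The means also converge, because $|F(G)|\le\|G\|$ is bounded in $L^2$. ∎

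## 5 Proof of Reduction from the GOE to Wigner Ensembles

### 5.1 Preliminaries

In this section and Appendix B, constants may depend on $\nu$. We give a symmetric matrix $A$ the *coordinates* $A_e$, namely $A_{ij}$ for $i<j$ and $A_{ii}/\sqrt2$. We call $A$ a *$\nu$-matrix* if its coordinates are i.i.d. with law $\nu$. We call it *standard Gaussian* if they are i.i.d. $\mathcal N(0,1)$, that is, if $A/\sqrt n\sim\mathsf{GOE}(n)$.

Let $k=\lceil\tau n\rceil$ for a small constant $\tau$. A rank $k$ projector $P$ defines the map
$$\Pi A=A-(I-P)A(I-P),$$
which is an orthogonal projection of rank at most $kn$ on the space of symmetric matrices. We measure errors in the norm
$$\|A\|_{(k)}=\frac1{\sqrt{kn}}\max_{Q^\top Q=I_k}\|AQ\|_F\le\min\Big\{\frac{\|A\|}{\sqrt n},\frac{\|A\|_F}{\sqrt{kn}}\Big\}.$$
This norm is orthogonally invariant. Thus $\mathrm{Id}-\Pi$ is a contraction for it, and $\Pi$ has norm at most $2$.

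### 5.2 Overwriting a Matrix on a Subspace

If $A$ and $T$ are independent and standard Gaussian, then $A+\Pi(T-A)$ is standard Gaussian too. The next lemma imitates this operation for $\nu$-matrices.

**Lemma 5.1.** *For every $\zeta>0$ and all sufficiently small constants $\tau$, there is an expected polynomial-time randomized map $(P,A,T)\mapsto A'$ with the following properties. Let $P$ be fixed, let $A$ be a $\nu$-matrix, and let $T$ be an independent standard Gaussian matrix.*

1. *$A'$ is a $\nu$-matrix.*
2. *With high probability, uniformly over $P$ with $\max_iP_{ii}\le2\tau$, we have $\|A'-A-\Pi(T-A)\|_{(k)}\le\zeta$.*

*Proof.* Define the probability measures $\nu_\pm(dw)=(1\pm w/b)\,\nu(dw)$. They have means $\pm1/b$ and can be sampled by rejection. For constants $h\in(0,1)$ and $m\in\mathbb N$ to be chosen, put
$$\omega=\frac{\sqrt{2/\pi}}b,\quad\alpha=\sqrt{2h-h^2},\quad\theta=1-\omega^2h,\quad s^2=\omega^2\alpha^2\sum_{j=0}^{m-1}\theta^{2j}=\frac{(2-h)(1-\theta^{2m})}{2-\omega^2h}.$$
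Mix $T$ with $m-1$ fresh copies by an $m\times m$ orthogonal matrix, so as to obtain i.i.d. standard Gaussian $T_0,\dots,T_{m-1}$ with
$$\omega\alpha\sum_r\theta^{m-1-r}T_r=sT.$$
Starting from $A_0=A$, perform the following round for $r=0,\dots,m-1$, and output $A'=A_m$.

- Draw independent signs $S_e$ with means $(A_r)_e/b$. Set $(G_r)_e=S_e|g_e|$, with fresh $g_e\sim\mathcal N(0,1)$.
- Set $\Delta_r=\Pi(\alpha T_r-hG_r)$ and $G_r'=G_r+\Delta_r$. Let $S'_e$ be the sign of $(G'_r)_e$.
- If $S'_e=S_e$, keep $(A_{r+1})_e=(A_r)_e$. Otherwise, draw $(A_{r+1})_e$ afresh from $\nu_{S'_e}$.

Suppose $A_r$ is a $\nu$-matrix. Then $G_r$ is standard Gaussian and independent of $T_r$. Given $(G_r,T_r)$, the coordinates of $A_r$ are independent with laws $\nu_{S_e}$, so those of $A_{r+1}$ are independent with laws $\nu_{S'_e}$. Since $(1-h)^2+\alpha^2=1$, the matrix $G'_r$ is standard Gaussian, and the $S'_e$ are i.i.d. uniform signs. Hence $A_{r+1}$ is a $\nu$-matrix, which proves Part 1.

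For Part 2, we use the fact that $A_r$ responds almost linearly to $\Delta_r$. We defer its proof to Appendix B.

**Claim 5.2.** *With high probability, $E_r=A_{r+1}-A_r-\omega\Delta_r$ satisfies $\|E_r\|_{(k)}\le C\tau^{1/8}$.*

Put $N_r=G_r-\omega A_r$. Then $A_{r+1}=A_r-\omega^2h\,\Pi A_r+\omega\,\Pi(\alpha T_r-hN_r)+E_r$. Solving this recursion gives
$$A_m=(\mathrm{Id}-\Pi)A+\theta^m\Pi A+s\,\Pi T-\omega h\sum_r\theta^{m-1-r}\Pi N_r+\sum_r\big(\mathrm{Id}-\Pi+\theta^{m-1-r}\Pi\big)E_r.$$

Given everything before round $r$, the coordinates of $N_r$ are independent and centered, with variances at most $1$ and bounded fourth moments. So the squared Euclidean norm of $\Pi N_r$, in coordinates, has conditional mean at most $kn$ and conditional variance at most $Ckn$. For $r'<r$, the inner product of $\Pi N_{r'}$ and $\Pi N_r$ has second moment at most $kn$. By Chebyshev's inequality, with high probability,
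$$\Big\|\omega h\sum_r\theta^{m-1-r}\Pi N_r\Big\|_F^2\le\frac{4\omega^2h^2kn}{1-\theta^2}\le4hkn.$$
Also $\|A\|,\|T\|\le3\sqrt n$ with high probability. Therefore
$$\|A_m-A-\Pi(T-A)\|_{(k)}\le6\theta^m+6|1-s|+2\sqrt h+Cm\tau^{1/8}.$$
Choose $h$ small, then $m$ large, and then $\tau$ small. ∎

### 5.3 Embedding a Random Subspace

*Proof of Theorem 3.8.* Let $d=\lceil\delta n\rceil\le k$, and let $\ell$ be a large integer constant.

We first convert $V$ into Gaussian matrices. Multiply a uniformly random orthonormal basis of $V$ on the right by $(\Xi^\top\Xi)^{1/2}$, where $\Xi$ is a fresh $n\times d$ matrix of i.i.d. $\mathcal N(0,1)$ entries. For uniform $V$, the result has the law of $\Xi$. Append $k-d$ fresh Gaussian columns, and multiply on the right by a Haar orthogonal matrix. This gives a Gaussian matrix $Y\in\mathbb R^{n\times k}$ such that $V$ is the column span of $YO$, where $O$ is a uniform $k\times d$ frame *independent of $Y$*.

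Mix $Y$ orthogonally with fresh copies to obtain i.i.d. Gaussian $Y_1,\dots,Y_\ell$ with $Y=\ell^{-1/2}\sum_{j\le\ell}Y_j$, and draw one more copy $Y_{\ell+1}$. Let $Q_j=Y_j(Y_j^\top Y_j)^{-1/2}$ and $P_j=Q_jQ_j^\top$. With fresh standard Gaussian $\Gamma_j$, set
$$T_j=Q_jY_{j+1}^\top(I-P_j)+(I-P_j)Y_{j+1}Q_j^\top+P_j\Gamma_jP_j+(I-P_j)\Gamma_j(I-P_j).$$
Given $Y_1,\dots,Y_j$, this matrix is standard Gaussian.

Let $A^{(\ell+1)}$ be a fresh $\nu$-matrix. For $j=\ell,\dots,1$, obtain $A^{(j)}$ by applying Lemma 5.1 to $(P_j,A^{(j+1)},T_j)$. The output $W$ is $A^{(1)}/\sqrt n$ with its diagonal set to zero. Every coordinate was drawn from $\nu$ or $\nu_\pm$, so $W$ lies in the required support for every input. From now on, $V$ is uniform.

We claim that $A^{(j)}$ is a $\nu$-matrix independent of $(Y_1,\dots,Y_j)$. This is clear for $j=\ell+1$. If it holds for $j+1$, then, given $Y_1,\dots,Y_j$, the matrices $A^{(j+1)}$ and $T_j$ are independent and have the laws required in Lemma 5.1. The conditional law of $A^{(j)}$ is therefore that of a $\nu$-matrix, proving the claim. In particular, $W\sim\mathsf{Wig}(n,\nu)$.

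By standard Gaussian estimates and Proposition 2.2, the following hold with high probability for all $j$ and $i\ne j$:
$$\|Y_j/\sqrt n-Q_j\|,\ \ \|Q_i^\top Q_j\|,\ \ \|P_j\Gamma_jP_j\|/\sqrt n\ \le\ C\sqrt\tau,\qquad\|A^{(j)}\|\le3\sqrt n,$$
and the diagonal entries of $P_j$ are at most $2\tau$. Put $\xi=\zeta+\sqrt\tau$. By Lemma 5.1, up to an error of $O(\xi)$ in $\|\cdot\|_{(k)}$,
$$A^{(j)}\approx(I-P_j)A^{(j+1)}(I-P_j)+\sqrt n\,(Q_jQ_{j+1}^\top+Q_{j+1}Q_j^\top).\tag{7}$$

Define $B^{(j)}_{pq}=\operatorname{Tr}(Q_p^\top A^{(j)}Q_q)/(k\sqrt n)$. As a linear functional of $A^{(j)}$, this is bounded by $\|\cdot\|_{(k)}$. So (7) gives
$$B^{(j)}_{pq}=B^{(j+1)}_{pq}+O(\xi)\quad(p,q>j),\qquad B^{(j)}_{jq}=\mathbf 1\{q=j+1\}+O(\xi)\quad(q\ge j).$$
Hence $B^{(1)}_{pq}=\mathbf 1\{|p-q|=1\}+O(\ell\xi)$ for $p,q\le\ell$. Deleting the diagonal changes $W$ by $o(1)$ in operator norm. Summing over $p$ and $q$, we obtain
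$$\frac{\operatorname{Tr}(Y^\top WY)}{kn}\ge2-\frac2\ell-C\ell^2\xi.$$

The frame $O$ is independent of $(Y,W)$, and $\|Y^\top WY/n\|\le C$ with high probability. By Proposition 2.4, with high probability,
$$\frac1n(YO)^\top W(YO)\succeq\Big(2-\frac2\ell-C\ell^2\xi-C\sqrt{\delta/\tau}\Big)I_d.$$
Also $\frac1n(YO)^\top(YO)\preceq(1+C\sqrt\tau)I_d$ with high probability. Choosing $\ell,\zeta,\tau,\delta$ in that order completes the proof. ∎

*Proof of Theorem 3.9.* Let $f$ be the given certifier, and take $\delta$ from Theorem 3.8 with accuracy $\varepsilon/2$. On input $G$, let $V$ be the span of its top $d=\lceil\delta n\rceil$ eigenvectors, and compute $W$ from $V$. For a constant $t>0$, output
$$t\,f(W)+\lambda_{\max}(G-tW).$$
This bounds $x^\top Gx$ on $\mathcal S_n$ for every symmetric $G$. If the sampling takes more than $n$ times its expected time bound, we output $\lambda_{\max}(G)$ instead.

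Now let $G\sim\mathsf{GOE}(n)$, so that $V$ is uniform. With high probability, $f(W)\le2-\varepsilon+o(1)$, $\|W\|\le3$, and $\lambda_1(G)-\lambda_{d+1}(G)\ge g$ for a constant $g>0$. For a unit vector $x$ with $u=\|(I-P_V)x\|$,
$$x^\top Wx\ge(2-\tfrac\varepsilon2)(1-u^2)-6u-3u^2\ge2-\tfrac\varepsilon2-11u.$$
Together with (6), this gives
$$x^\top(G-tW)x\le\lambda_1(G)-gu^2+11tu-t(2-\tfrac\varepsilon2)\le\lambda_1(G)+\frac{31t^2}g-t(2-\tfrac\varepsilon2).$$
For $t=g\varepsilon/124$, the output is at most $2-t\varepsilon/4+o(1)$. ∎

## A Proofs for Consequences of the Inverse Theorem

Write $F=F_{\mathcal R_n}$.

### A.1 Rare Instances

*Proof of Corollary 3.3.* Let $p(s)=\mathbb P[\lambda_{\max}(G)\le s]$. Marginals of log-concave functions are log-concave [Pré73], so $M\mapsto\mathbb P[G\preceq M]$ is log-concave. It is also invariant under orthogonal conjugation. The conjugates of a traceless $\Lambda$ by signed permutations average to zero, and hence
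$$\mathbb P[\lambda_{\max}(G-\Lambda)\le s]\le p(s).$$
By Theorem 3.1 and a union bound, for every $\varepsilon>0$,
$$\mathbb P[F(G)\le B,\ \|G\|\le K]\le e^{o(n^2)}\,p(B+\varepsilon).$$

The law of $G-uI$ has relative entropy $u^2n^2/4$ with respect to that of $G$. Proposition 2.3(3) with $u=4-B$ therefore gives $p(B-1)\ge e^{-C_Bn^2}$. Since $\log p$ is concave and nonpositive,
$$\log p(B+\varepsilon)-\log p(B)\le\varepsilon\big(\log p(B)-\log p(B-1)\big)\le\varepsilon C_Bn^2.$$
As $\varepsilon$ is arbitrary, the first claim follows.

Now suppose $\mathcal R_n$ is invariant. The event $E=\{F(G)\le B\}$ is convex and invariant, and $\mathbb P[E]\ge p(B)\ge e^{-C_Bn^2}$. By invariance, $\mathbb E[G\mid E]=zI$ for a scalar $z$. Since $\operatorname{Tr}G/n\sim\mathcal N(0,2/n^2)$,
$$|z|\le\tfrac2n\sqrt{\log(1/\mathbb P[E])}=O(1).$$
Hargé's inequality [Har04] states that, for a centered Gaussian vector $G$, a convex set $E$ of positive measure, and a convex function $f$,
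$$\mathbb E\big[f(G-\mathbb E[G\mid E])\,\big|\,E\big]\le\mathbb Ef(G).$$
Thus $\mathbb E[\|G-zI\|\mid E]\le3$ for large $n$. By Markov's inequality, $\mathbb P[E]\le2\,\mathbb P[E,\ \|G\|\le K]$ for a constant $K$. The first claim now gives (1). ∎

### A.2 Independent Entries

*Proof of Corollary 3.4.* The hypothesis implies $d=o(n)$ and $b^2\log n=o(n)$. Theorem 3.2 gives a list of norm $O(1)$ with $\log|\mathcal L|=o(n^2/b^2)$ such that $F\ge\lambda_{\mathcal L}-\varepsilon/3$ on matrices of norm at most $3$.

Let $r=\lceil\delta n\rceil$ for a small constant $\delta$. For $\Lambda\in\mathcal L$, let $f_\Lambda(W)$ be the average of the top $r$ eigenvalues of $W-\Lambda$. This is the maximum of $\langle W-\Lambda,P/r\rangle$ over rank $r$ projectors $P$. It is therefore convex and $\sqrt{2/(rn)}$-Lipschitz in the variables $\sqrt n\,W_{ij}$, $i<j$.

Let $P$ project onto the top $r$ eigenvectors of $W$, using a uniformly random basis within each eigenspace. By permutation invariance, $\mathbb EP=uI+v\,\mathbf 1\mathbf 1^\top/n$, and $|v|\le1$ because $0\preceq\mathbb EP\preceq I$. As $\Lambda$ is traceless, $|\langle\Lambda,\mathbb EP\rangle|\le\|\Lambda\|$. The semicircle law then gives, for small $\delta$ and large $n$,
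$$\mathbb Ef_\Lambda(W)\ge\mathbb E\lambda_r(W)-\|\Lambda\|/r\ge2-\varepsilon/3.$$
By Proposition 2.3(1), $\mathbb P[\lambda_{\max}(W-\Lambda)\le2-2\varepsilon/3]\le Ce^{-c\varepsilon^2\delta n^2/b^2}$. A union bound over $\mathcal L$ proves the tail estimate, and Proposition 2.2 gives the convergence. ∎

## B Proof of the Linear Response Estimate

*Proof of Claim 5.2.* Drop the index $r$, and write $J=A_{r+1}-A_r$. The pair $(G,G')$ is Gaussian with cross-covariance $\mathrm{Id}-h\Pi$. So $\Delta=G'-G$ and $M=(G+G')/2$ are independent, with covariances $2h\Pi$ and $\mathrm{Id}-h\Pi/2$. We may therefore realize
$$M=\frac Z{\sqrt2}+U,\qquad U=\frac{Z'-(1-\sqrt{1-h})\,\Pi Z'}{\sqrt2},$$
where $Z,Z'$ are standard Gaussian and $Z,Z',\Delta$ are independent. We then generate $(A_r,A_{r+1})$ from $(G,G')$ one coordinate at a time.

With high probability,
$$\max_i\sum_j\Delta_{ij}^2\le C\tau n,\qquad\sum_e\big(\Delta_e^4+(\Pi Z')_e^4\big)\le C\tau^2n^2,\qquad\max_e|\Delta_e|\le C\sqrt{\log n}.\tag{8}$$
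To see this, note that $\Delta$ has the law of $\sqrt{2h}\,\Pi Z'$, and that $\Pi Z'=Z'P+PZ'(I-P)$. Column $i$ of the first term has norm at most $\|Z'\|\sqrt{P_{ii}}$. Column $i$ of the second is Gaussian with covariance at most $P$. This gives the first bound. The same decomposition shows that each coordinate of $\Pi Z'$ has variance at most $C\tau$. Gaussian concentration of the $\ell^4$ norm gives the second bound, and a union bound gives the third.

Condition on $(\Delta,Z')$. The coordinates $J_e$ are then independent and bounded by $2b$. We can have $J_e\ne0$ only if $|M_e|\le|\Delta_e|/2$, which has probability at most $|\Delta_e|$. Moreover, $\mathbb E[J_e\mid G,G']=(S'_e-S_e)/b$.

Let $\phi(u)=\mathbb E\operatorname{sgn}(u+g/\sqrt2)$ with $g\sim\mathcal N(0,1)$. Since $\phi''$ is bounded,
$$\mathbb E[J_e\mid\Delta,Z']=\frac{\phi(U_e+\Delta_e/2)-\phi(U_e-\Delta_e/2)}b=\frac{\Delta_e\,\phi'(Z'_e/\sqrt2)}b+O\big(\Delta_e^2+(\Pi Z')_e^2\big).$$
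Thus $J-\omega\Delta=R_1+R_2+R_3$, where
$$R_1=J-\mathbb E[J\mid\Delta,Z'],\qquad(R_2)_e=\Delta_e\Big(\frac{\phi'(Z'_e/\sqrt2)}b-\omega\Big),$$
and $R_3$ collects the error terms. We bound each on the event (8).

Given $(\Delta,Z')$, the coordinates of $R_1$ are independent and centered, with second and fourth moments at most $C|\Delta_e|$. By Cauchy–Schwarz, $\sum_j|\Delta_{ij}|\le C\sqrt\tau\,n$ for every $i$. Proposition 2.3(2) bounds the conditional mean of $\|R_1\|$ by $C\tau^{1/8}\sqrt n$.

Given $\Delta$, the coordinates of $R_2$ are independent and bounded by $C|\Delta_e|$. They are centered, because $\mathbb E\phi'(g/\sqrt2)=\sqrt{2/\pi}=b\omega$. Proposition 2.3(2) bounds the conditional mean of $\|R_2\|$ by $C\sqrt{\tau n}$.

The entries of $R_1$ and $R_2$ are $O(\sqrt{\log n})$, so by Proposition 2.3(1) both norm bounds also hold with high probability. Finally, (8) gives $\|R_3\|_F\le C\tau n$. Altogether,
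$$\|J-\omega\Delta\|_{(k)}\le\frac{\|R_1\|+\|R_2\|}{\sqrt n}+\frac{\|R_3\|_F}{\sqrt{kn}}\le C\tau^{1/8}.\qquad∎$$
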